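# Necessary and Sufficient Conditions for Convergence of the Extended Multi-dimensional Adaptive Robbins-Monro Procedure

Claude

*Autonomous unpublished manuscript*

Maeda and Kawamura gave sufficient conditions for the almost sure convergence of an adaptive Robbins-Monro procedure with step $1/t$ and a weighted estimate of the Hessian. We determine exactly which non-random weights and perturbation widths make both the parameter and the gain matrix converge for every problem in a class. The objective is coercive, has a Lipschitz gradient and a single, well separated stationary point, and need not be convex. Its Hessian at that point exceeds the safeguard matrix. Three noise classes are treated: martingale differences with bounded conditional $p$-th moments, i.i.d. noise with a finite $p$-th moment ($p>1$ in both cases), and sub-Gaussian noise. For Lipschitz Hessians and finite variance, we also characterize asymptotic efficiency among the procedures that converge without noise and discount the past by a fixed factor whenever time doubles. Such a procedure can be efficient although its Hessian estimate is almost surely unbounded.

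## 1. Introduction

This paper characterizes the coefficients for which the extended adaptive Robbins-Monro procedure (ARM procedure) converges. The problem is to minimize a function $J$ from noisy observations of its gradient. The Robbins-Monro procedure[1] has the smallest asymptotic covariance when its gain matrix is the Hessian at the minimizer. Venter[2] estimated this unknown quantity by averaging difference quotients. Nevel'son and Khas'minskii[3] and Wei[5] treated several dimensions.

Maeda and Kawamura[4] allowed general weights, so that recent quotients can count more than old ones. Let $a_t$ be the weight of the newest quotient and $c_t$ the perturbation width. Their main theorem assumes strong convexity, $\sum(a_t/c_t)^2<\infty$, and polynomial bounds which involve an unknown bound on the gain. For $a_t\sim t^{-\lambda}$ their conditions force $\lambda>3/4$.

The later results known to us also give sufficient conditions. Spall[6] studied weighted Jacobian estimates and the best choice of weights. Leluc and Portier[7] proved efficiency without convexity, assuming that the gain converges almost surely. Godichon-Baggioni, Portier and Sallé[8] verify this assumption for a recursion driven by unbiased Hessian samples, with $1/2<\lambda<1$ and moments of order above $2/\lambda$. An and Huo[9] dispense with a limit of the preconditioner, but for averaged iterates and under bounds on the preconditioner and its increments.

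We keep the algorithm of Reference 4) unchanged and obtain conditions which are necessary as well as sufficient. Here "necessary" means necessary for the conclusion to hold for every problem in the stated class. The main theorem concerns almost sure convergence and assumes no monotonicity or rate for the coefficients. For sub-Gaussian noise it admits every $\lambda\in(0,1]$ with suitable widths. The second theorem concerns efficiency, under the restrictions given in the abstract. It replaces almost sure convergence of the gain by a Cesàro condition on the variance of the Hessian estimate, and shows that this condition is necessary.

Our treatment of the weighted noise sums is built from classical ideas. The exponential block condition is that of Prokhorov[10]. The counting condition comes from Jamison, Orey and Pruitt[11], and was developed for moments below two in References 12) and 13). The truncation is that of Fuk and Nagaev[14]. The pathwise treatment of the parameter follows the approach of Kushner and Clark[15].

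## 2. The Extended Multi-dimensional ARM Procedure

Let $f$ be the gradient of $J:\mathbb R^n\to\mathbb R$, and let $e^1,\dots,e^n$ be the coordinate vectors. The coefficients are non-random and satisfy $a_t\ge0$, $0<b_t\le1$ and $c_t>0$. At step $t$ we observe

$$z_t^{\pm i}=f(x_t\pm c_te^i)+\psi_t^{\pm i}\qquad(i=1,\dots,n).\tag{1}$$

With $Z_t^\pm=(z_t^{\pm1},\dots,z_t^{\pm n})$, the procedure is

$$x_{t+1}=x_t-\frac1tK_t^{-1}\,\frac1{2n}\sum_{i=1}^n(z_t^{+i}+z_t^{-i}),\tag{2}$$

$$H_{t+1}=b_tH_t+a_t\frac{Z_t^+-Z_t^-}{2c_t},\qquad K_t=\begin{cases}H_t&\text{if }H_t>K_{\min},\\K_{\min}&\text{otherwise.}\end{cases}\tag{3}$$

The point $x_1$ and the symmetric positive definite matrices $H_1$ and $K_{\min}$ are fixed. We write $A>B$ if $u^\top(A-B)u>0$ for all $u\ne0$; the matrix $H_t$ need not be symmetric. All norms are Euclidean, and $M$ denotes a positive constant whose value may change.

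Put $G_t=K_t^{-1}$, and let $k_{\min}$ be the least eigenvalue of $K_{\min}$. Since $u^\top K_tu\ge k_{\min}\|u\|^2$,

$$\|G_t\|\le M,\qquad u^\top G_tu\ge k_{\min}\|G_tu\|^2\ge k_{\min}\|u\|^2/\|K_t\|^2.\tag{4}$$

Let $\xi_t$ be the mean of the $2n$ noise vectors at step $t$. Then Eq. (2) reads

$$x_{t+1}=x_t-t^{-1}G_t\{f(x_t)+\beta_t+\xi_t\},\tag{5}$$

where $\beta_t=(2n)^{-1}\sum_i\{f(x_t+c_te^i)+f(x_t-c_te^i)-2f(x_t)\}$.

Next, define

$$\pi_t=\prod_{j<t}b_j,\quad w_{tj}=\frac{a_j\pi_t}{\pi_{j+1}},\quad m_t=\sum_{j<t}w_{tj},\quad s_t=\frac{a_t}{c_t},\quad v_t=\sum_{j<t}\frac{w_{tj}^2}{c_j^2}.$$

Let $Y_t$ have the columns $\{f(x_t+c_te^i)-f(x_t-c_te^i)\}/(2c_t)$, and let $\Psi_t$ have the columns $(\psi_t^{+i}-\psi_t^{-i})/2$. Solving Eq. (3) gives

$$H_t=\pi_tH_1+\sum_{j<t}w_{tj}Y_j+N_t,\qquad N_t=\pi_t\sum_{j<t}\frac{s_j\Psi_j}{\pi_{j+1}}.\tag{6}$$

Finally, we divide time into the intervals over which $\pi_t$ is halved:

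$$D_k=\{j\ge1:2^{-k-1}<\pi_{j+1}\le2^{-k}\},\qquad V_k=\sum_{j\in D_k}s_j^2\qquad(k\ge0).$$

If $\pi_t\to0$, each $D_k$ is finite, possibly empty.

## 3. The Convergence Theorem

We begin with the conditions. The vector $\psi_t$ collects the $2n$ noises of step $t$ and is adapted to a filtration $(\mathcal F_t)$. Throughout, $1<p<\infty$.

**Conditions on the function**

(A1) $J$ is continuously differentiable, $f$ is Lipschitz, and $J(x)\to\infty$ as $\|x\|\to\infty$.

(A2) There is a point $x_*$ such that $\inf_{\|x-x_*\|\ge\delta}\|f(x)\|>0$ for every $\delta>0$.

(A3) $J$ has a continuous Hessian $H(x)$ near $x_*$, and $H_*=H(x_*)>K_{\min}$.

**Classes of noise**

(B1)$_p$ $\mathrm E(\psi_t\mid\mathcal F_{t-1})=0$ and $\mathrm E(\|\psi_t\|^p\mid\mathcal F_{t-1})\le M$.

(B2)$_p$ The $\psi_t^{\pm i}$ are i.i.d., with mean zero and a finite $p$-th moment.

(B3) $\mathrm E\{\exp(u^\top\psi_t)\mid\mathcal F_{t-1}\}\le\exp(M\|u\|^2)$ for all $u$.

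**Conditions on the coefficients**

(C1) $\pi_t\to0$ and $m_t\to1$.

(C2) $\sum_{j<t}w_{tj}\min(c_j,1)\to0$.

(C3) $t^{-1}\sum_{j\le t}c_j\to0$.

(C4) $\sum_k\exp(-\delta/V_k)<\infty$ for every $\delta>0$, terms with $V_k=0$ being zero.

(C5) $\sum_ts_t^p<\infty$.

(C6) $\sup_{u>0}u^p\,\#\{t:s_t>u\}<\infty$.

Note that (B2)$_p$, with the natural filtration, implies (B1)$_p$, and that (B3) implies (B1)$_2$. Under (A1) and (A2), $x_*$ is the unique minimizer. We write $J_{\min}=J(x_*)$. Condition (A1) also gives

$$J(x+u)\le J(x)+f(x)^\top u+M\|u\|^2,\qquad\|\beta_t\|\le Mc_t.\tag{7}$$

We call the procedure *convergent* for a noise class if, for every $J$ satisfying (A1)–(A3) and every noise in that class,

$$x_t\to x_*,\qquad J(x_t)\to J_{\min},\qquad K_t\to H_*\qquad\text{with probability 1.}\tag{8}$$

The first lemma separates $N_t$ from the rest of the estimate. No rate for $x_t$ is needed.

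**Lemma 1**

Assume (A1)–(A3), (C1) and (C2). Then $\|H_t-N_t\|$ is bounded by a non-random constant, and $H_t-N_t\to H_*$ on every path on which $x_t\to x_*$.

**Proof**

The $Y_j$ are bounded because $f$ is Lipschitz. The first assertion follows from Eq. (6) and (C1).

Given $\delta>0$, choose $\rho\in(0,1)$ such that $\|Y_j-H_*\|\le\delta$ whenever $\|x_j-x_*\|\le\rho$ and $c_j\le\rho$. If $x_j\to x_*$, then for all large $j$,

$$\|Y_j-H_*\|\le\delta+M\min(c_j,1)/\rho.$$

For fixed $j$ we have $w_{tj}\to0$. Hence (C1) and (C2) give $\limsup\|H_t-N_t-H_*\|\le\delta$. (Q.E.D.)

We shall use the following form of Chow's theorem[16].

(R1) A series of martingale differences $X_j$ converges with probability 1 if $\sum\mathrm E\min(\|X_j\|^2,\|X_j\|)<\infty$.

Indeed, splitting at $\|X_j\|=1$ and centering gives an $L^2$-bounded martingale and an absolutely convergent series.

**Lemma 2**

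Let $\pi_t\to0$. Then $N_t\to0$ with probability 1 for every noise in a class if and only if the following hold: (C4) and (C5) for the class (B1)$_p$; (C4) and (C6) for (B2)$_p$; (C4) for (B3).

**Proof**

Fix a matrix entry. For $j\in D_k$, let $X_j$ be that entry of $2^{-k}\pi_{j+1}^{-1}s_j\Psi_j$. The factor $2^{-k}\pi_{j+1}^{-1}$ lies in $[1,2)$. Let $\bar X_k=\sum_{j\in D_k}X_j$, and let $U_k$ be the largest absolute value of the partial sums of this sum.

If $t-1\in D_k$, the chosen entry of $N_t$ is at most $\sum_{l\le k}2^{l-k}U_l$ in absolute value. Thus, for sufficiency, we need only prove $U_k\to0$.

*Sufficiency for (B3).* We have $\mathrm E\{\exp(\theta X_j)\mid\mathcal F_{j-1}\}\le\exp(M\theta^2s_j^2)$. The maximal inequality for non-negative supermartingales gives $\mathrm P(U_k>\delta)\le2\exp\{-\delta^2/(4MV_k)\}$. This is summable by (C4), so $U_k\to0$ by the Borel-Cantelli lemma.

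*Sufficiency for (B1)$_p$ and (B2)$_p$.* For $y\ge0$ put

$$g(y)=\min(y^2,y)\ \text{ if }p<2,\qquad g(y)=\min(y^{p+1},1)\ \text{ if }p\ge2.$$

Then $g(y)\le y^p$ and $\int_0^\infty g'(u)u^{-p}du<\infty$. Under (C6),

$$\sum_jg(s_jy)=\int_0^\infty g'(u)\,\#\{j:s_jy>u\}\,du\le My^p.$$

Since $|X_j|\le2s_j\|\psi_j\|$, in both classes there are constants $d_j$ with

$$\mathrm E\{g(|X_j|)\mid\mathcal F_{j-1}\}\le d_j,\qquad\sum d_j<\infty.$$

If $p<2$, then $\sum X_j$ converges by (R1), and so $U_k\to0$.

Let $p\ge2$. Fix $\delta\in(0,1)$ and put $X_j'=\min(X_j,\delta)$. As $\mathrm P(X_j>\delta)\le d_j/g(\delta)$, we have $X_j'=X_j$ for all large $j$. For $\theta>0$ and $y\le\delta$,

$$\exp(\theta y)\le1+\theta y+\theta^2y^2+M_\delta\exp(2\theta\delta)\,g(|y|).$$

The first three terms suffice when $\theta y\le1$. Otherwise we use $\exp(\theta y)\le(\theta y)^{p+1}\exp(\theta\delta)$. The conditional mean of $X_j'$ is non-positive, so

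$$\mathrm E\{\exp(\theta X_j')\mid\mathcal F_{j-1}\}\le\exp\{M\theta^2s_j^2+M_\delta\exp(2\theta\delta)d_j\}.$$

Put $\bar d_k=2^{-k}+\sum_{j\in D_k}d_j$. For large $k$ with $V_k>0$, take

$$\theta=\min\Bigl\{\frac{\delta}{MV_k},\ \frac{\log(1/\bar d_k)}{2\delta}\Bigr\}.$$

By the maximal inequality, the probability that some partial sum of the $X_j'$ over $D_k$ exceeds $3\delta$ is at most

$$\exp(-2\theta\delta+M_\delta)\le\exp(M_\delta)\bigl[\exp\{-2\delta^2/(MV_k)\}+\bar d_k\bigr].$$

This is summable. The same argument applies to $-X_j$, and $\delta$ is arbitrary. Hence $U_k\to0$.

*Necessity of (C4).* Independent standard normal noise belongs to all three classes. For this noise the $\bar X_k$ are independent and normal, with variances at least $V_k/2$. If $D_k=\{i,\dots,l\}$, Eq. (6) and the normal tail give

$$|\bar X_k|\le2\|N_{l+1}\|+2\|N_i\|,\qquad\mathrm P(|\bar X_k|>\delta)\ge M^{-1}\exp(-2\delta^2/V_k).\tag{9}$$

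Thus $N_t\to0$ implies $\bar X_k\to0$, and the second Borel-Cantelli lemma gives (C4). In particular $s_t\to0$.

*Necessity of (C5) and (C6).* Take independent noises $\psi_t^{\pm i}$ distributed as $\zeta_te^1$, where $\zeta_t$ is symmetric. By symmetry,

$$\mathrm P(s_t\|\Psi_t\|\ge y/2)\ge\tfrac12\mathrm P(s_t|\zeta_t|\ge y)\qquad(y>0).\tag{10}$$

Since $s_t\Psi_t=N_{t+1}-b_tN_t\to0$, the series $\sum\mathrm P(s_t|\zeta_t|\ge1)$ must converge.

Suppose that (C5) fails, and put $\sigma_t=\min(s_t,1)$. Let $|\zeta_t|=1/\sigma_t$ with probability $\sigma_t^p$, and $\zeta_t=0$ otherwise. This noise is in (B1)$_p$, and the series diverges.

Suppose that (C6) fails. Since $s_t\to0$, there are $1>u_1>u_2>\cdots$ with $u_r^p\,\#\{t:s_t>u_r\}\ge2^r$. Let $|\zeta_t|=1/u_r$ with probability $2^{-r}u_r^p$ for $r\ge1$, and $\zeta_t=0$ otherwise. This noise is in (B2)$_p$, and the series again diverges. (Q.E.D.)

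**Main theorem**

The procedure (2), (3) is convergent

(i) for the class (B1)$_p$ if and only if (C1)–(C5) hold;

(ii) for the class (B2)$_p$ if and only if (C1)–(C4) and (C6) hold;

(iii) for the class (B3) if and only if (C1)–(C4) hold;

(iv) without noise if and only if (C1)–(C3) hold.

The conditions remain necessary if we admit only independent noises and strongly convex functions with bounded Lipschitz Hessians.

**Proof**

*Sufficiency.* In each case $N_t\to0$ with probability 1, by Lemma 2 or trivially. By Lemma 1, $K_t$ is bounded on almost every path. Equation (4) then gives $u^\top G_tu\ge\mu\|u\|^2$, where $\mu>0$ depends on the path.

The matrices $G_t$ are bounded and $\mathcal F_{t-1}$-measurable, and the noise has bounded moments of some order in $(1,2]$. So $\sum t^{-1}G_t\xi_t$ converges by (R1). By Eq. (7) and (C3), $\sum_{T\le t<2T}t^{-1}\|G_t\beta_t\|\to0$. Lemma 3 of the Appendix, applied to Eq. (5), yields $x_t\to x_*$, and hence $J(x_t)\to J_{\min}$.

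Lemma 1 now gives $H_t\to H_*$. Since $H_*>K_{\min}$, we have $K_t=H_t$ for all large $t$.

*Necessity.* If Eq. (8) holds, then eventually $K_t\ne K_{\min}$, so $H_t\to H_*$. Take $f(x)=h(x-x_*)$ with $hI>K_{\min}$. Then

$$H_t=\pi_tH_1+m_thI+N_t.\tag{11}$$

Zero noise belongs to every class. Using it with two values of $h$ gives (C1). Equation (11) then shows that $N_t\to0$ for every noise in the class. Lemma 2 supplies the required conditions among (C4)–(C6).

For (C2) and (C3), take zero noise and let the $i$-th component of $f(x)$ be

$$hx^{(i)}+\phi(x^{(i)}),\qquad\phi(u)=\int_0^u\min\{\max(y,0),1\}\,dy.\tag{12}$$

The Hessian is Lipschitz and lies between $hI$ and $(h+1)I$. Also $x_*=0$ and $H_*=hI$. For $c>0$ we have $\phi(-c)=0$ and $\phi(c)\ge\frac12\min(c,c^2)$. With $\mathbf 1=(1,\dots,1)^\top$, and uniformly in $c_t$,

$$Y_t=\Bigl\{h+\frac{\phi(c_t)}{2c_t}\Bigr\}I+O(\|x_t\|),\qquad f(x_t)+\beta_t=\frac{\phi(c_t)}{2n}\mathbf 1+O(\|x_t\|).$$

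Since $x_t\to0$ and $H_t\to hI$, the first relation and (C1) give $\sum_jw_{tj}\phi(c_j)/c_j\to0$. This implies (C2).

Insert the second relation in Eq. (5), multiply by $\mathbf 1^\top$, and sum over $T\le t<2T$. As $G_t\to h^{-1}I$, for large $T$ we obtain

$$\frac1T\sum_{T\le t<2T}\min(c_t,c_t^2)\le M\max_{T\le t\le2T}\|x_t\|.\tag{13}$$

Summation over dyadic intervals gives $\sum_{j\le t}\min(c_j,c_j^2)=o(t)$. Since $c\le\delta+\min(c,c^2)/\delta$ for $0<\delta\le1$, (C3) follows. (Q.E.D.)

The coefficient conditions of Reference 4) are a special case of (i) with $p=2$. They include $\sum|a_t+b_t-1|<\infty$ and $\sum a_t=\infty$. These give $\pi_t\to0$, and then (C1) follows from

$$m_t-1=-\pi_t+\sum_{j<t}\frac{\pi_t}{\pi_{j+1}}(a_j+b_j-1).$$

They also include $c_t\to0$ and $\sum s_t^2<\infty$, which give (C2)–(C5).

One hypothesis there needs a correction: $H_*\ge K_{\min}$ is not enough for the convergence of $K_t$. For a noise-free quadratic with $H_*=H_1=\mathrm{diag}(1,2)$, $K_{\min}=I$ and $a_t+b_t=1$, we get $K_t=I$ for all $t$. Our proof of $x_t\to x_*$ and $H_t\to H_*$ uses no comparison between $H_*$ and $K_{\min}$.

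## 4. The Efficiency Theorem

The gain is estimated in order to attain the optimal asymptotic covariance. We now ask which coefficients attain it. The following further conditions are used.

(A4) $J$ has a Lipschitz Hessian on $\mathbb R^n$.

(E1) $\sum_{j\le t}\min(c_j,c_j^2)=o(\sqrt t)$.

(E2) $t^{-1}\sum_{j\le t}\min(v_j,1)\to0$.

(F) $\limsup\pi_{2t}/\pi_t<1$.

Condition (F) holds whenever $\liminf t(1-b_t)>0$. It therefore covers the ordinary average and all weights with smaller $b_t$.

We call the procedure *efficient* if

$$\sqrt{2nt}\,(x_t-x_*)\to\mathcal N(0,H_*^{-1}SH_*^{-1})\quad\text{in distribution}$$

for every $J$ satisfying (A1)–(A4) and every noise in (B2)$_2$. Here $S$ is the covariance of one noise vector, and it may be singular or zero.

**Efficiency theorem**

Assume (C1)–(C3).

(a) If the procedure is efficient, then (E1) and (E2) hold.

(b) Assume (A1)–(A4), (B1)$_2$ and (E1). Assume also either that (E2) and (F) hold, or that $N_t\to0$ with probability 1. Then $x_t\to x_*$ with probability 1, and

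$$x_{t+1}-x_*=-\frac1tH_*^{-1}\sum_{j\le t}\xi_j+o_P(t^{-1/2}).\tag{14}$$

Consequently, under (F) the procedure is efficient if and only if (E1) and (E2) hold. A procedure which is convergent for (B2)$_2$ is efficient if and only if (E1) holds.

**Proof of (a)**

Take the function (12) and zero noise. By the main theorem $K_t\to hI$, so Eq. (13) holds. Efficiency gives $\sqrt t\,x_t\to0$, and (E1) follows by dyadic summation.

For (E2) we use a Gauss-Markov argument. Take $f(x)=h(x-x_*)$ and independent standard normal noise. The sequences $(\xi_t)$ and $(\Psi_t)$ are then independent. By Eq. (11), $(G_t)$ is a function of $(\Psi_t)$ and does not depend on $x_*$. Put

$$\Phi_{tj}=(I-hG_t/t)\cdots(I-hG_j/j),\qquad\Phi_{t,t+1}=I,$$

$$L_{tj}=\Phi_{t,j+1}\,hG_j/j=\Phi_{t,j+1}-\Phi_{tj}.$$

Then

$$h(x_{t+1}-x_*)=h\Phi_{t1}(x_1-x_*)-\sum_{j\le t}L_{tj}\xi_j.\tag{15}$$

First choose $x_*=x_1$. Given $(\Psi_j)$, the vector $\sqrt{2nt}\,h(x_{t+1}-x_*)$ is centered normal with covariance

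$$C_t=t\sum_{j\le t}L_{tj}L_{tj}^\top.$$

Efficiency gives $\mathrm E\exp(-u^\top C_tu/2)\to\exp(-\|u\|^2/2)$ for all $u$. Applying this to $u$ and $\sqrt2u$ shows that the variance of $\exp(-u^\top C_tu/2)$ tends to zero. Hence $C_t\to I$ in probability.

Next choose $x_*=x_1-e^i$ for each $i$. Equation (15) shows that $\Phi_{t1}\to0$ in probability. Since $\sum_jL_{tj}=I-\Phi_{t1}$,

$$\Delta_t\equiv t\sum_{j\le t}\|L_{tj}-I/t\|^2=\operatorname{tr}C_t-2\operatorname{tr}(I-\Phi_{t1})+n\to0$$

in probability. By the Cauchy-Schwarz inequality,

$$\|\Phi_{t,j+1}-(j/t)I\|=\Bigl\|\sum_{j<i\le t}(L_{ti}-I/t)\Bigr\|\le\sqrt{\Delta_t}.$$

So $\|tL_{tj}-hG_j\|\le M\sqrt{\Delta_t}$ for $t/2<j\le t$, and therefore

$$\frac1t\sum_{t/2<j\le t}\|hG_j-I\|^2\le M\Delta_t.\tag{16}$$

The left side is bounded, so its expectation tends to zero.

There is $\rho>0$ such that $\|hG_j-I\|\le\rho$ implies $K_j=H_j$ and $\|H_j-hI\|\le1$. Each entry of $H_j$ is normal with variance $v_j/2$. Thus, for each $\delta>0$, the probabilities $\mathrm P(\|hG_j-I\|>\rho)$ have a positive lower bound on the set $\{j:v_j\ge\delta\}$. By Eq. (16) this set has density zero, which proves (E2).

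**Proof of (b)**

Take $x_*=0$. There are integers $\tau_k\ge2$, with $2\tau_k\le\tau_{k+1}\le3\tau_k$, such that the variables

$$\nu_k=\sum_{\tau_k\le t<\tau_{k+1}}t^{-1}\min(1,\|N_t\|)$$

satisfy

$$\mathrm E\nu_k\to0,\qquad\max_{0\le l\le k}\sum_{i=l}^k(\nu_i-\delta)=O_P(1)\quad\text{for every }\delta>0.\tag{17}$$

Under (E2) and (F), this is Lemma 4 of the Appendix. If $N_t\to0$ with probability 1, it holds with $\tau_k=2^{k+1}$, because $\nu_k$ is then bounded and tends to zero.

*Step 1: convergence.* Put $\bar c_t=\min(c_t,c_t^2)$ and $W_t=J(x_t)-J_{\min}$. By (A1) and (A4), $\|\beta_t\|\le M\bar c_t$. By (E1), the numbers $\gamma_t=\bar c_t/t+t^{-2}$ are summable. Equation (7) gives $\|f(x_t)\|^2\le MW_t$ and, together with Eq. (4),

$$\mathrm E(W_{t+1}\mid\mathcal F_{t-1})\le W_t+M\gamma_t(1+W_t)-\frac{k_{\min}\|f(x_t)\|^2}{t\|K_t\|^2}.$$

For such an inequality with $W_t\ge0$ and $\sum\gamma_t<\infty$, the Robbins-Siegmund theorem[17] states that, with probability 1, $W_t$ converges and the subtracted non-negative terms are summable.

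By Eq. (17) and Fatou's lemma, $\liminf\nu_k=0$ with probability 1. The sum of $1/t$ over those $t\in[\tau_k,\tau_{k+1})$ with $\|N_t\|\le1$ is at least $1/2-\nu_k$. At these times $\|K_t\|\le M$ by Lemma 1. Therefore $\sum t^{-1}\|K_t\|^{-2}=\infty$, and $\liminf\|f(x_t)\|=0$. By (A2) the limit of $W_t$ is zero, so $x_t\to0$.

*Step 2: the rate.* Write $f(x_t)=\bar H_tx_t$ with $\bar H_t=\int_0^1H(ux_t)\,du$. Put $R_t=I-G_t\bar H_t$ and $y_t=(t-1)x_t$. For $t\ge2$, Eq. (5) becomes

$$y_{t+1}=y_t+\frac{R_ty_t}{t-1}-G_t(\xi_t+\beta_t).\tag{18}$$

By (A3) and Eq. (4), $\|G_t-H_*^{-1}\|\le M\min(1,\|H_t-H_*\|)$. Lemma 1 and Step 1 now give

$$\|R_t\|+\|G_t-H_*^{-1}\|\le M\min(1,\|N_t\|)+o(1),\tag{19}$$

where the last term is uniformly bounded and tends to zero with probability 1.

Let $\rho_k=\sum_{\tau_k\le t<\tau_{k+1}}\|R_t\|/(t-1)$. Then $\rho_k\le M\nu_k+o(1)$ with probability 1. By Eq. (17), $\rho_k\to0$ in probability, and

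$$\Gamma_k\equiv\max_{l\le k}\sum_{i=l}^k\bigl(\rho_i-\tfrac14\log2\bigr)=O_P(1).$$

Let $\bar y_k=\max_{\tau_k\le t\le\tau_{k+1}}\|y_t\|$. Let $\Xi_k$ be the largest norm of the partial sums of $G_t(\xi_t+\beta_t)$ over $[\tau_k,\tau_{k+1})$. The discrete Gronwall inequality gives $\bar y_k\le\exp(\rho_k)(\|y_{\tau_k}\|+\Xi_k)$. Iterating,

$$\bar y_k\le\exp(\Gamma_k)\Bigl\{2^{(k+1)/4}\|y_{\tau_0}\|+\sum_{l\le k}2^{(k-l+1)/4}\,\Xi_l\Bigr\}.$$

Doob's inequality and (E1) give $\mathrm E\,\Xi_l\le M\sqrt{\tau_l}\le M2^{-(k-l)/2}\sqrt{\tau_k}$. Hence $\bar y_k=O_P(\sqrt{\tau_k})$.

*Step 3: the representation.* Fix an integer $r\ge1$. For $\tau_k\le t<\tau_{k+1}$, put $T=\tau_{k-r}$. By Eq. (18),

$$y_{t+1}+H_*^{-1}\sum_{j\le t}\xi_j=\Bigl(y_T+H_*^{-1}\sum_{j<T}\xi_j\Bigr)+\sum_{j=T}^t\frac{R_jy_j}{j-1}-\sum_{j=T}^t(G_j-H_*^{-1})\xi_j-\sum_{j=T}^tG_j\beta_j.$$

The last three sums are $o_P(\sqrt t)$. The first is bounded by $\sum_{i=k-r}^k\rho_i\bar y_i$. The second is a sum of martingale differences whose second moment is $o(t)$, by Eqs. (17) and (19). The third is controlled by (E1).

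The term in parentheses, divided by $\sqrt T$, is tight uniformly in $T$, and $T\le2^{-r}t$. Letting $t\to\infty$ and then $r\to\infty$ proves Eq. (14).

The two final assertions of the theorem follow from (a), (b), Lemma 2, the main theorem and the central limit theorem. (Q.E.D.)

**Corollary**

Let $b_t=1-a_t$.

(a) Let $a_t=(t+1)^{-\lambda}$ and $c_t=t^{-\varepsilon}$, with $0<\lambda\le1$ and $\varepsilon>0$. Then the following equivalences hold.

| The procedure is | if and only if |
|---|---|
| convergent for (B1)$_p$ | $\lambda>2\varepsilon$ and $\lambda-\varepsilon>1/p$ |
| convergent for (B2)$_p$ | $\lambda>2\varepsilon$ and $\lambda-\varepsilon\ge1/p$ |
| convergent for (B3) | $\lambda>2\varepsilon$ |
| efficient | $\lambda>2\varepsilon>1/2$ |

(b) Let $a_t=1/(t+1)$ and $c_t\to0$, and let $tc_t^2$ be non-decreasing. Then the procedure is convergent for (B2)$_2$ if and only if $tc_t^2/\log\log t\to\infty$.

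**Proof**

Here $m_t=1-\pi_t$, and (C1)–(C3) and (F) hold. Since $a_t\to0$, we have $\sum_{j\in D_k}a_j\to\log2$. Moreover,

$$V_k=\sum_{j\in D_k}a_j\frac{a_j}{c_j^2},\qquad v_{t+1}=b_t^2v_t+(1-b_t^2)\frac{a_t}{(1+b_t)c_t^2}.\tag{20}$$

In (a), $a_t/c_t^2\sim t^{2\varepsilon-\lambda}$, and $j\ge k/M$ for $j\in D_k$. So each of (C4) and (E2) is equivalent to $\lambda>2\varepsilon$. Conditions (C5) and (C6) are read from $s_t\sim t^{\varepsilon-\lambda}$, and (E1) means $\varepsilon>1/4$.

In (b), $s_t\le Mt^{-1/2}$, so (C6) holds. Also $D_k=\{j\ge1:2^k\le j+1<2^{k+1}\}$. Let $\ell_k$ be the value of $tc_t^2$ at $t=2^k$. By Eq. (20), (C4) means that $\sum\exp(-\delta\ell_k)<\infty$ for all $\delta>0$. For non-decreasing $\ell_k$, this is equivalent to $\ell_k/\log k\to\infty$. (Q.E.D.)

In case (b), the earlier condition $\sum(a_t/c_t)^2<\infty$ would require $tc_t^2/\log t\to\infty$.

**Example 1: efficiency with an unbounded Hessian estimate**

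Take $\lambda=0.6$ and $\varepsilon=0.28$. The procedure is efficient by the corollary. Let the noises be i.i.d. copies of $\zeta e^1$, where $\zeta$ is symmetric, with finite variance and infinite third absolute moment. Since $s_t\sim t^{-0.32}$, the series $\sum\mathrm P(s_t|\zeta|\ge y)$ diverges for every $y>0$. By Eq. (10), $s_t\Psi_t$ is unbounded with probability 1. So is $N_t$, and by Lemma 1 so is $H_t$.

**Example 2: condition (F) cannot simply be omitted**

Let $n=1$, $K_{\min}=1/2$, $f(x)=x$ and $x_1=0$, with independent standard normal noise. At times $4=t_1<t_2<\cdots$, where $t_{i+1}\ge2t_i$, use

$$a=1-b=1/(i+1),\qquad c^2=i^{-1}\sqrt{\log\log(i+3)}.$$

At all other times use $a_t=0$, $b_t=1$ and $c_t=1/t$. Then (C1)–(C3) and (E1) hold, and $v_t\to0$ by Eq. (20).

Let $H_i'$ be the value of $H_t$ on $(t_i,t_{i+1}]$. The law of this sequence does not depend on the times $t_i$. For large $k$ we have $V_k\ge1/(M\sqrt{\log k})$, so the sequence is unbounded with probability 1 by Eq. (9). By the symmetry of $(N_t)$, it is unbounded above with probability at least $1/2$. We can therefore split the indices into consecutive finite groups, each with a constant $B$, such that with probability at least $1/3$ some $i$ in the group has $4\le H_i'\le B$.

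Within each group, let $\log(t_{i+1}/t_i)$ decrease by a factor 10 from one index to the next. Let $t$ be the right end of the last interval of the group. For an index $i$ as above, put $T=t_i$ and $T'=t_{i+1}$, so that $t/T'\le(T'/T)^{1/9}$. We have $1/B\le G_j\le1/4$ on $(T,T']$, and $0<G_j\le2$ always. Hence

$$L_{tj}\ge(MBT)^{-1}(T/T')^{1/4}(T'/t)^2\qquad(T<j\le2T),$$

$$C_t\ge(MB)^{-2}(T'/T)^{1/2}(T'/t)^3\ge(MB)^{-2}(T'/T)^{1/6}.$$

Choose the last ratio of each group so large that this bound exceeds 2. Then $C_t$ does not tend to 1 in probability. By the proof of part (a) of the efficiency theorem, the procedure is not efficient.

## 5. Conclusion

We have found necessary and sufficient conditions on non-random coefficients for the almost sure convergence of $x_t$, $J(x_t)$ and $K_t$, for three classes of noise and without convexity. Under (C1)–(C3) and (F), efficiency is equivalent to one condition on the widths and one Cesàro condition on the variance of the Hessian estimate. In particular, with suitable widths, every weight exponent $\lambda\in(1/2,1]$ is compatible with efficiency under finite variance. We have not characterized efficiency when (F) fails and the gain also fails to converge almost surely. Example 2 shows that a further condition is needed there.

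## Appendix

**Lemma 3**

Assume (A1) and (A2). Let $x_{t+1}=x_t-t^{-1}G_tf(x_t)+r_t$ be a deterministic sequence, where $G_t$ is bounded and $u^\top G_tu\ge\mu\|u\|^2$ for some $\mu>0$. If

$$\eta_k\equiv\max_{2^k\le l<2^{k+1}}\Bigl\|\sum_{t=2^k}^lr_t\Bigr\|\to0,$$

then $x_t\to x_*$.

**Proof**

Put $T=2^k$ and $\tilde x_t=x_t-\sum_{j=T}^{t-1}r_j$ for $T\le t\le2T$. Then $\|\tilde x_t-x_t\|\le\eta_k$ and $\tilde x_{t+1}=\tilde x_t-t^{-1}G_tf(x_t)$. For large $k$, Eq. (7) gives

$$J(\tilde x_{t+1})\le J(\tilde x_t)-t^{-1}\bigl\{\tfrac\mu2\|f(\tilde x_t)\|^2-M\eta_k^2\bigr\}.$$

Let $Q_k^2=\sum_{T\le t<2T}t^{-1}\|f(\tilde x_t)\|^2$. The sum of $1/t$ over this range lies in $[1/2,1]$. So the path $(\tilde x_t)$ has length at most $M(Q_k+\eta_k)$, and $\|f\|\le\sqrt2Q_k$ at one of its points. Consequently

$$\|\tilde x_t-x_T\|+\|f(\tilde x_t)\|\le M(Q_k+\eta_k)\qquad(T\le t\le2T).\tag{A.1}$$

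In particular $J(x_{2T})\le J(\tilde x_{2T})+M\eta_k(Q_k+\eta_k)$, and therefore

$$J(x_{2T})\le J(x_T)-\tfrac\mu4Q_k^2+M\eta_k^2.\tag{A.2}$$

Fix $\delta>0$. If $J(x_T)\ge J_{\min}+\delta$, then (A2) bounds $\|f(x_T)\|$ away from zero. For large $k$, Eqs. (A.1) and (A.2) then show that $J$ falls by a fixed amount between $T$ and $2T$. Otherwise it rises by at most $M\eta_k^2$. Hence $\limsup J(x_{2^k})\le J_{\min}+\delta$.

It follows that $x_{2^k}\to x_*$. Equation (A.2) gives $Q_k\to0$, and Eq. (A.1) gives $x_t\to x_*$. (Q.E.D.)

**Lemma 4**

Assume (B1)$_2$, (E2) and (F). Then Eq. (17) holds for some non-random integers $\tau_k\ge2$ with $2\tau_k\le\tau_{k+1}\le3\tau_k$.

**Proof**

Choose $\theta<1$ and $\tau_0\ge2$ such that $\pi_{2t}/\pi_t\le\theta$ for $t\ge\tau_0$. Let $\tau_{k+1}$ minimize $v_t$ over $[2\tau_k,3\tau_k]$. By (E2), $v_{\tau_k}\to0$.

For $t\ge\tau_k$ put

$$N_{t,k}=N_t-\frac{\pi_t}{\pi_{\tau_k}}N_{\tau_k}=\sum_{\tau_k\le j<t}\frac{w_{tj}\Psi_j}{c_j}.$$

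Then $\mathrm E(\|N_{t,k}\|^2\mid\mathcal F_{\tau_k-1})\le Mv_t$. Define

$$A_k=\|N_{\tau_k}\|,\qquad\chi_k=\|N_{\tau_{k+1},k}\|+\sum_{\tau_k\le t<\tau_{k+1}}t^{-1}\min(1,\|N_{t,k}\|).$$

We have $\mathrm EA_k^2\le Mv_{\tau_k}\to0$. The variable $\chi_k$ is $\mathcal F_{\tau_{k+1}-1}$-measurable. The sum of $1/t$ over $[\tau_k,\tau_{k+1})$ is at most 2, so by the Cauchy-Schwarz inequality and (E2),

$$\mathrm E(\chi_k^2\mid\mathcal F_{\tau_k-1})\le\kappa_k^2\equiv M\Bigl\{v_{\tau_{k+1}}+\sum_{\tau_k\le t<\tau_{k+1}}t^{-1}\min(1,v_t)\Bigr\}\to0.$$

Also $A_{k+1}\le\theta A_k+\chi_k$ and $\nu_k\le2A_k+\chi_k$. Thus $\mathrm E\nu_k\to0$, and

$$\sum_{i=l}^k\nu_i\le M\Bigl[A_l+\sum_{i=l}^k\kappa_i+\sum_{i=l}^k\{\chi_i-\mathrm E(\chi_i\mid\mathcal F_{\tau_i-1})\}\Bigr].$$

Suppose that $k-l+1\le q$. The sum of the $\kappa_i$ is $o(q)$ as $q\to\infty$, uniformly in $l$ and $k$. The other two terms have second moments at most $Mq$. By Chebyshev's inequality, for all large $q$,

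$$\mathrm P\Bigl(\sum_{i=l}^k\nu_i>\frac{\delta q}2\Bigr)\le\frac{M_\delta}q.\tag{A.3}$$

Fix $k$ and a large $r_0$. Apply Eq. (A.3) with $q=2^r$ and $l=\max(0,k-2^r+1)$, for every $r\ge r_0$. Since $\nu_i\ge0$, outside an event of probability at most $2M_\delta2^{-r_0}$ we obtain

$$\sum_{i=l}^k\nu_i\le\frac\delta2\max\{2(k-l+1),\,2^{r_0}\}\qquad\text{for all }l\le k.$$

The maximum in Eq. (17) is then at most $\delta2^{r_0}$. These bounds do not depend on $k$, which proves the assertion. (Q.E.D.)
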